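# Barrier operators and associated dynamical systems for monotone problems: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte and Teboulle introduced barrier operators $A$ to minimize a convex function through the interior flow $\dot x+A_x\nabla f(x)=0$. We determine which operators remain convergent when $\nabla f$ is replaced by a locally Lipschitz, strongly monotone map, with any number of blocks of variables driven by operators from a given family. We only assume that the operators are locally Lipschitz and that $\langle A_xv,v\rangle>0$ for $v\ne0$. There are exactly two possibilities: all the operators are inverse Hessians, or all derive from a gap function that is nonincreasing along the flows of linear objectives. In these two cases, every trajectory staying in a compact subset of the open domain converges to the solution. In every other case, some strongly convex-concave function with Lipschitz gradient has a nonconstant periodic descent-ascent orbit. We then characterize the second order homogeneous kernels whose flow approaches the solution set of every strictly feasible, locally Lipschitz, monotone complementarity problem. The logarithmic-quadratic kernel is one of them, and its residual decays at the sharp rate $t^{-1/2}$.

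**Key words:** Dynamical systems, barrier operators, monotone variational inequalities, saddle points, Hessian metrics, gap functions, passivity, periodic orbits, logarithmic-quadratic kernel.

## 1 Introduction

This paper deals with first order dynamics for the variational inequality

$$(VI)\qquad \text{find } x\in\overline{\mathbf C}\ \text{ such that }\ \langle F(x),y-x\rangle\ge0\quad\forall y\in\overline{\mathbf C},$$

where $\mathbf C=C_1\times\dots\times C_N\subset\mathbb R^m$ is a product of nonempty open convex sets and $F=(F_1,\dots,F_N):\mathbb R^m\to\mathbb R^m$ is monotone and locally Lipschitz. The main example is a *saddle problem*: the blocks form two groups, $x=(y,z)$, and $F=(\nabla_yL,-\nabla_zL)$ with $L$ convex-concave.

Bolte and Teboulle [5] showed that many interior methods of minimization have the form $\dot x+A_x\nabla f(x)=0$, where the *barrier operator* $A_x$ may be nonlinear. Given a family $\mathcal A$ of operators, we consider all the systems

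$$(\mathcal A\text{-}DS)\qquad \dot x_i(t)+A^i_{x_i(t)}F_i(x(t))=0,\quad i=1,\dots,N,\qquad x(0)\in\mathbf C,$$

where $N$ is arbitrary and $A^i\in\mathcal A$ acts on $C_i$, repetitions being allowed. Each block sees only its own position and its own component of $F$, and has no memory.

When $F=\nabla f$, the function $f$ decreases along trajectories and rules out cycles. For a monotone map there is no such function, and one may ask which operators still work. Two classes are known to do so for strongly monotone $F$.

- *Hessian type:* $A_x=\nabla^2h(x)^{-1}$. The Bregman distance to the solution is a Lyapunov functional.
- *Gap type:* $A_xv=\nabla_vS(x,v)$, with $S(x,0)=0$ and $\langle\nabla_xS,\nabla_vS\rangle\ge0$. Here the Lyapunov functional is $\sum_iS(x_i,F_i(x))$.

Our main result, Theorem 2.1, says that **there is no third mechanism, and that these two cannot be mixed**. Unless all members of $\mathcal A$ are of Hessian type, or all are of gap type, some strongly convex-concave saddle problem has a nonconstant periodic orbit. This sorts the operators of [5] as follows.

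(a) *Projection and Riemannian operators.* The gradient projection operator is of gap type. The regularized Lotka-Volterra operator is of Hessian type. A system using both can cycle.

(b) *Proximal Bregman operators.* For two Bregman families, convergence with $F=\nabla f$ was left open in [5, Remark 5.2]. Both produce periodic orbits as soon as the kernel is not quadratic. This does not decide the gradient case, but a proof there cannot rest on the monotonicity of $\nabla f$ alone.

(c) *Second order kernels.* The operator built on $d_\varphi(u,x)=x^2\varphi(u/x)$ avoids cycles on strongly monotone problems exactly when $\varphi(s)/(s-1)^2$ is nonincreasing. Unless this ratio is constant near $1$, strong monotonicity is then not needed. In particular, all trajectories of

$$\dot x_i=\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x),\qquad x_i(0)>0,\tag{1.1}$$

approach the solution set of every strictly feasible monotone complementarity problem (Theorem 5.1). This covers linear programs with strictly feasible primal and dual, on which Euclidean and Hessian flows can cycle [2, 16]. The implicit logarithmic-quadratic algorithm was known to solve monotone problems [4]; the flow (1.1) is explicit.

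The sufficiency half of Theorem 2.1 is essentially known. For Hessian metrics see Alvarez-Bolte-Brahic [1] and Mertikopoulos-Sandholm [17]. The gap argument goes back to Brown-von Neumann [6] and Smith [19]; see [22] for a recent use. It underlies the descent methods of [9, 10, 20]. Hofbauer-Sandholm [12] identified the role of integrability in it, and Fox-Shamma [8] formalized it as $\delta$-passivity.

The converses we know of [15, 18] destabilize a non-passive rule by payoffs that are themselves dynamical systems. Here $F$ is a fixed map, and passivity is then not necessary, as Hessian flows show.

Our proof uses multipliers in the spirit of Zames-Falb [21]. The idea of turning their absence into a cycle in higher dimension is used for linear discrete-time systems by Kharitenko-Scherer [13]; see also [11]. The new step is a rigidity property: nonlinearity of one operator at one point leaves a single possible multiplier at high frequency.

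We do not bound the number of blocks in the counterexamples, and we do not claim that their periodic orbits are attracting. When the solution is not unique, we prove convergence to the solution set only.

Section 2 states the classification and Section 3 constructs the periodic orbits. Section 4 treats examples, and Section 5 treats maps that are merely monotone.

NOTATIONS. $N_{\overline C}(x)$ is the normal cone to $\overline C$ at $x$, and $\delta_{\overline C}$ is the indicator function. We set $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The symbol $\int_{\mathbb T}$ denotes the *mean value* over $\mathbb T$. The map $F$ is always locally Lipschitz. The letter $K$ stands for constants that may change from line to line.

## 2 Two classes of operators and the main result

### 2.1 Hessian type and gap type: Definition and Properties

**Definition 2.1** Let $C\subset\mathbb R^n$ be nonempty, open and convex. A map $A:C\times\mathbb R^n\to\mathbb R^n$ is a *descent operator* on $C$ if it is locally Lipschitz and $\langle A_xv,v\rangle>0$ for all $x\in C$ and $v\ne0$.

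By continuity, $A_x0=0$. The elliptic barrier operators of [5] are descent operators. Set

$$S(x,v)=\int_0^1\langle A_x(sv),v\rangle\,ds\ \ge0 .$$

We call $A$ *integrable* if $A_x=\nabla_vS(x,\cdot)$ for all $x\in C$. In that case, on compact sets,

$$|S(x,v)-S(y,v)-S(x,w)+S(y,w)|\le K|x-y|\,|v-w|.\tag{2.1}$$

Apply Rademacher's theorem to $S(\cdot,v)$ for $v$ in a countable dense set, and use (2.1). It follows that almost every $x\in C$ is *regular*, meaning that $\nabla_xS(x,v)$ exists for all $v$ and is continuous in $v$. At a regular point we put

$$\Gamma(x,v)=\langle\nabla_xS(x,v),A_xv\rangle .$$

**Definition 2.2** A descent operator $A$ is

- of *Hessian type* if $A_xv=\nabla^2h(x)^{-1}v$ for some $h\in C^2(C)$ with positive definite Hessian;
- of *gap type* if it is integrable and $\Gamma(x,\cdot)\ge0$ for almost every $x\in C$.

**Lemma 2.1** *Let $A$ be of gap type, let $v$ be Lipschitz on $[t_1,t_2]$, and let $x:[t_1,t_2]\to C$ solve $\dot x=-A_xv$. Then*

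$$S(x(t_2),v(t_2))-S(x(t_1),v(t_1))\le-\int_{t_1}^{t_2}\langle\dot x,\dot v\rangle\,dt.\tag{2.2}$$

*If $S$ is $C^1$, then $\frac d{dt}S(x,v)=-\langle\dot x,\dot v\rangle-\Gamma(x,v)$ almost everywhere.*

**Proof.** The last assertion is the chain rule. In general, let $S_\eta$ be a mollification of $S$ in $x$ at scale $\eta$. Since $A$ is locally Lipschitz and $\Gamma\ge0$ almost everywhere, we have on compact sets

$$\nabla_vS_\eta(x,v)=A_xv+O(\eta),\qquad\langle\nabla_xS_\eta(x,v),A_xv\rangle\ge-K\eta .$$

Apply the chain rule to $S_\eta$, integrate, and let $\eta\to0$. $\square$

### 2.2 The classification

**Theorem 2.1** *Let $\mathcal A$ be a nonempty family of descent operators, possibly on different sets and in different dimensions. The following are equivalent.*

*(i) For every system $(\mathcal A\text{-}DS)$ with $F$ strongly monotone, each trajectory that stays in a compact subset of $\mathbf C$ converges to the solution of $(VI)$.*

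*(ii) No system $(\mathcal A\text{-}DS)$ with $F=(\nabla_yL,-\nabla_zL)$, where $L$ is strongly convex in $y$, strongly concave in $z$ and has a Lipschitz gradient, has a nonconstant periodic trajectory.*

*(iii) All members of $\mathcal A$ are of Hessian type, or all members of $\mathcal A$ are of gap type.*

A family with these properties, or a single operator forming such a family, will be called *acyclic*. The implication (i)$\Rightarrow$(ii) is clear. The implication (ii)$\Rightarrow$(iii) is proved in Section 3.

**Proof of (iii)$\Rightarrow$(i).** Let $\kappa>0$ be the modulus of strong monotonicity and $x^*$ the solution of $(VI)$.

In the Hessian case set $e(x)=\sum_i\big[\langle\nabla h_i(x_i),x_i-x_i^*\rangle-h_i(x_i)\big]$. Then

$$\frac d{dt}e(x(t))=-\langle F(x),x-x^*\rangle\le-\kappa|x-x^*|^2 .$$

Since $e$ is bounded along the trajectory, $x-x^*\in L^2(0,\infty)$. As $\dot x$ is bounded, $x(t)\to x^*$.

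In the gap case set

$$E(t)=\sum_iS^i\big(x_i(t),F_i(x(t))\big)\ge0.\tag{2.3}$$

We have $\langle\dot x,\frac d{dt}F(x)\rangle\ge\kappa|\dot x|^2$ almost everywhere, so (2.2) gives $\kappa\int_0^\infty|\dot x|^2\le E(0)$. Since $\dot x$ is uniformly continuous, it tends to $0$. Every cluster point is therefore a zero of $F$ in $\mathbf C$, hence equals $x^*$. $\square$

**Remark 2.1** The restriction to compact subsets reflects the absence of a boundary condition in Definition 2.1. Suppose that $\mathbf C$ is bounded and that the $A^i$ are elliptic barrier operators. Then $\dot x$ is bounded, and trajectories are global and interior by the viability argument of [5, Theorem 2.1], which only needs $F(x(t))$ to be bounded. The proof above then applies to *all* trajectories in two cases:

- Hessian type, with each $h_i$ bounded;
- gap type, with each $A^i$ extending continuously to the boundary and vanishing only when $-v\in N_{\overline{C_i}}(x)$.

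## 3 A general construction of periodic orbits

Throughout this section we assume (ii), and we prove (iii).

### 3.1 Cycles and multipliers

For $\varepsilon>0$, an *$\varepsilon$-cycle* of an operator $A\in\mathcal A$ on $C$ is a pair $x\in C^1(\mathbb T;C)$, $v\in C^\infty(\mathbb T;\mathbb R^n)$ such that $\dot x=-\varepsilon A_xv$. It is the periodic response of one block to a prescribed signal, with time rescaled.

For any $x\in C^1(\mathbb T;\mathbb R^n)$, $v\in C^\infty(\mathbb T;\mathbb R^n)$ and $\tau\in(0,\pi]$, set

$$Q_{x,v}(\tau)=\int_{\mathbb T}\langle v(t+\tau)-v(t),\,x(t+\tau)-x(t)\rangle\,dt,\qquad\Psi_{x,v}(\tau)=\frac{Q_{x,v}(\tau)}{1-\cos\tau}.$$

A change of variable gives

$$\Psi_{x,v}(\tau)=\int_{\mathbb T}\langle\Delta_\tau v,x\rangle,\qquad\Delta_\tau v(t)=\frac{2v(t)-v(t+\tau)-v(t-\tau)}{1-\cos\tau}.\tag{3.1}$$

With $\Delta_0v=-2\ddot v$, the function $\Delta_\tau v(t)$ is continuous in $(t,\tau)$. Hence $\Psi_{x,v}\in C[0,\pi]$ and $\Psi_{x,v}(0)=2\int_{\mathbb T}\langle\dot v,\dot x\rangle$. Adding constants to $x$ or $v$ does not change $\Psi_{x,v}$.

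**Proposition 3.1** *For every $\varepsilon>0$ there is a probability measure $\mu_\varepsilon$ on $[0,\pi]$ such that*

$$\int\Psi_{x,v}\,d\mu_\varepsilon\le0\quad\text{for every }\varepsilon\text{-cycle }(x,v)\text{ of every }A\in\mathcal A.\tag{3.2}$$

**Proof.** By the Hahn-Banach theorem, it suffices to show that no nonnegative combination of the functions $\Psi_{x,v}$ is positive on $[0,\pi]$. Suppose that one is. Taking rational coefficients and repeating cycles, we obtain $\varepsilon$-cycles $(x^j,v^j)$, $1\le j\le J$, with $\sum_j\Psi_{x^j,v^j}>0$. We shall contradict (ii).

*Step 1: a monotone closed curve.* The function

$$q(t,\tau)=\frac1{1-\cos\tau}\sum_j\langle v^j(t+\tau)-v^j(t),\,x^j(t+\tau)-x^j(t)\rangle$$

extends continuously to $\mathbb T\times[0,\pi]$. The sums $M^{-1}\sum_{l=1}^Mq(t+2\pi l/M,\tau)$ converge uniformly to $\sum_j\Psi_{x^j,v^j}(\tau)$, so they are positive for some $M$. Set

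$$X(t)=\big(x^j(t+2\pi l/M)\big)_{j,l},\qquad V(t)=\big(v^j(t+2\pi l/M)\big)_{j,l}.$$

There is $c>0$ such that

$$\langle V(s)-V(t),X(s)-X(t)\rangle\ge c\,(1-\cos(s-t))\qquad\forall s,t\in\mathbb T.\tag{3.3}$$

In particular $X$ is not constant.

For $\rho>0$ put $\tilde V=V-\rho X$ and $\tilde X=X-\rho\tilde V$. Replacing $(X,V)$ by $(\tilde X,\tilde V)$ lowers the left side of (3.3) by $\rho|X(s)-X(t)|^2+\rho|\tilde V(s)-\tilde V(t)|^2$. Since $X$ and $V$ are Lipschitz, for $\rho$ small we still have

$$\langle\tilde V(s)-\tilde V(t),\tilde X(s)-\tilde X(t)\rangle\ge0.\tag{3.4}$$

*Step 2: a saddle function.* We adapt the representation of monotone operators by saddle functions due to Krauss [14]. Let $\Lambda=\max|\tilde V|$ and

$$L_0(y,z)=\max_{\nu}\Big\{\int\langle\tilde V,y-\tilde X\rangle\,d\nu-\Lambda\Big|z-\int\tilde X\,d\nu\Big|\Big\},$$

where $\nu$ ranges over the probability measures on $\mathbb T$. This function is finite and convex in $y$. It is concave in $z$, because the expression in braces is jointly concave in $(\nu,z)$. For all $s\in\mathbb T$,

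$$L_0(y,\tilde X(s))\ge\langle\tilde V(s),y-\tilde X(s)\rangle,\qquad L_0(\tilde X(s),z)\le\langle\tilde V(s),\tilde X(s)-z\rangle.\tag{3.5}$$

The first inequality follows by taking the Dirac mass at $s$. The second follows from (3.4) and the choice of $\Lambda$. Together they give $L_0(\tilde X(s),\tilde X(s))=0$.

Now let

$$L_\rho(y,z)=\min_{y'}\max_{z'}\Big\{L_0(y',z')+\frac{|y'-y|^2}{2\rho}-\frac{|z'-z|^2}{2\rho}\Big\}.$$

We use the standard properties of this Moreau-Yosida regularization, see [3]. The saddle point $(y',z')$ is unique and is a nonexpansive function of $(y,z)$. The function $L_\rho$ is convex-concave and $C^1$, with $(\nabla_yL_\rho,-\nabla_zL_\rho)=(y-y',z-z')/\rho$.

By (3.5), the saddle point for $(y,z)=(X(s),X(s))$ is $(\tilde X(s),\tilde X(s))$. Thus $L=L_\rho+\frac\rho2(|y|^2-|z|^2)$ is strongly convex-concave, has a Lipschitz gradient, and satisfies

$$(\nabla_yL,-\nabla_zL)(X(s),X(s))=(V(s),V(s)).$$

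Give each block the operator of the cycle it comes from. Then $t\mapsto(X(t/\varepsilon),X(t/\varepsilon))$ is a nonconstant periodic trajectory, contrary to (ii). $\square$

We fix a sequence $\varepsilon\to0$ along which $\mu_\varepsilon$ converges weakly to a probability measure $\mu$. This measure is common to all members of $\mathcal A$. The next lemma supplies cycles on which to test it.

**Lemma 3.1** *Let $A\in\mathcal A$, $x_0\in C$, $u\in C^\infty(\mathbb T;\mathbb R^n)$ and $\eta>0$ satisfy*

$$\int_{\mathbb T}\langle A_{x_0}(c+u),c\rangle>0\quad\text{whenever }|c|=\eta.\tag{3.6}$$

*Along a subsequence there are $\varepsilon$-cycles $(x_\varepsilon,v_\varepsilon)$ with $x_\varepsilon(0)=x_0$, $v_\varepsilon=c_\varepsilon+u$ and $c_\varepsilon\to c$, where $|c|\le\eta$. Set $v=c+u$ and $\xi(t)=-\int_0^tA_{x_0}v$. Then*

$$\int_{\mathbb T}A_{x_0}v=0,\qquad\frac{x_\varepsilon-x_0}\varepsilon\to\xi\ \text{ uniformly},\qquad\int\Psi_{\xi,u}\,d\mu\le0.\tag{3.7}$$

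**Proof.** For $\varepsilon$ small and $|c|\le\eta$, the solution of $\dot x=-\varepsilon A_x(c+u)$, $x(0)=x_0$, exists on $[0,2\pi]$. It stays within $O(\varepsilon)$ of $x_0$ and depends continuously on $c$. By (3.6), the map $c\mapsto\int_0^{2\pi}A_x(c+u)\,dt$ points outward on the sphere $|c|=\eta$. By Brouwer's theorem it has a zero $c_\varepsilon$ in the ball, and the corresponding solution is periodic.

Extract a convergent subsequence of $c_\varepsilon$. The first two claims in (3.7) follow from the differential equation. The third follows from (3.1) and (3.2) after division by $\varepsilon$. $\square$

We mostly apply this lemma to uniformly bounded signals $u_\delta$ whose supports have measure $O(\delta)$. The left side of (3.6) is then $\langle A_{x_0}c,c\rangle+O(\delta)$, uniformly for $|c|\le1$. So the lemma applies for small $\delta$ with radii $\eta_\delta\to0$, and the resulting constants satisfy $c_\delta\to0$.

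A *bump* is an even function $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$. We write $\chi_\delta$ for the function on $\mathbb T$ equal to $\chi(t/\delta)$ on $[-\pi,\pi]$.

### 3.2 The nonlinear or nonsymmetric case

A map $B:\mathbb R^n\to\mathbb R^n$ is linear and symmetric if and only if $\langle p,Bq\rangle=\langle q,Bp\rangle$ for all $p,q$.

**Proposition 3.2** *If $A_{x_0}$ fails to be linear and symmetric for one $A\in\mathcal A$ and one $x_0\in C$, then $\mu$ is the Dirac mass at $0$.*

**Proof.** Write $B=A_{x_0}$ and choose $p,q$ with $\langle p,Bq\rangle>\langle q,Bp\rangle$. For a bump $\chi$ close enough to $1$ in $L^1(-1,1)$,

$$\kappa:=\frac1{2\pi}\Big(\int_{-1}^1\chi\Big)\int_{-1}^1\big[\langle p,B(\chi q)\rangle-\langle q,B(\chi p)\rangle\big]>0 .$$

Let $\tau_0\in(0,\pi)$ be a point that is not an atom of $\mu$, and let $2\delta<\min(\tau_0,\pi-\tau_0)$. Apply Lemma 3.1 to the two pulses

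$$u(t)=\chi_\delta(t)\,p+\chi_\delta(t-\tau_0)\,q .$$

Set $w_p=B(c_\delta+\chi_\delta p)-Bc_\delta$, and define $w_q$ likewise. These functions are even and supported in $[-\delta,\delta]$, and

$$-\dot\xi(t)=Bc_\delta+w_p(t)+w_q(t-\tau_0).$$

Differentiating $Q=Q_{\xi,u}$ and integrating by parts, we get

$$Q'(\tau)=\int_{\mathbb T}\big\langle u(t-\tau)-u(t+\tau),\;w_p(t)+w_q(t-\tau_0)\big\rangle\,dt .$$

The interaction of each pulse with itself vanishes by evenness. Two of the four cross terms are supported near $\tau=-\tau_0$, outside $[0,\pi]$. What remains on $[0,\pi]$ is

$$Q'(\tau)=\int_{\mathbb T}\chi_\delta(t+\tau_0-\tau)\,\big[\langle p,w_q(t)\rangle-\langle q,w_p(t)\rangle\big]\,dt .$$

This function is $O(\delta)$ and is supported in $[\tau_0-2\delta,\tau_0+2\delta]$. Since $c_\delta\to0$, its integral is $(\kappa+o(1))\delta^2$.

As $Q(0)=0$, the functions $\delta^{-2}\Psi_{\xi,u}$ are uniformly bounded. They converge to $0$ on $[0,\tau_0)$ and to $\kappa/(1-\cos\tau)$ on $(\tau_0,\pi]$. By (3.7) and dominated convergence, $\mu((\tau_0,\pi])=0$. Finally, $\tau_0$ can be taken arbitrarily small. $\square$

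**Proposition 3.3** *If $\mu$ is the Dirac mass at $0$, then every $A\in\mathcal A$ is of gap type.*

**Proof.** *Step 1: integrability.* Let $x_0\in C$ and $U\in C_c^\infty(\mathbb R;\mathbb R^n)$. Apply Lemma 3.1 to $u(t)=U(t/\delta)$, $|t|\le\pi$. The inequality $\Psi_{\xi,u}(0)\le0$ reads

$$\int_{\mathbb R}\langle A_{x_0}(c_\delta+U),\dot U\rangle\ge0 .$$

Letting $\delta\to0$, and then reversing time in $U$, gives $\int_{\mathbb R}\langle A_{x_0}U,\dot U\rangle=0$. Every closed polygon through $0$ can be parametrized by such a $U$. Hence $A_{x_0}=\nabla_vS(x_0,\cdot)$.

*Step 2: a second order inequality.* Let $x_0$ be regular, let $p\in\mathbb R^n$ and let $\chi$ be a bump. Apply Lemma 3.1 to $u=\chi_\delta p$, with $\delta$ small and fixed. Since $v_\varepsilon$ is even, the even part $\bar x_\varepsilon$ of $x_\varepsilon$ has derivative

$$-\tfrac\varepsilon2\big(A_{x_\varepsilon(t)}v_\varepsilon(t)-A_{x_\varepsilon(-t)}v_\varepsilon(t)\big)=O(\varepsilon^2).$$

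Thus $\bar x_\varepsilon-x_0=O(\varepsilon^2)$. The function $\Delta_\tau u$ is even and has mean zero, so in (3.1) we may replace $x_\varepsilon$ by $\bar x_\varepsilon-x_0$. This gives

$$|\Psi_{x_\varepsilon,v_\varepsilon}(\tau)-\Psi_{x_\varepsilon,v_\varepsilon}(0)|\le K\varepsilon^2\|\Delta_\tau u-\Delta_0u\|_\infty .$$

Since $\mu_\varepsilon$ tends to the Dirac mass at $0$, (3.2) yields $\Psi_{x_\varepsilon,v_\varepsilon}(0)\le o(\varepsilon^2)$. In other words,

$$\liminf_{\varepsilon\to0}I_\varepsilon\ge0,\qquad I_\varepsilon=\frac1\varepsilon\int_0^{2\pi}\langle A_{x_\varepsilon}v_\varepsilon-A_{x_0}v_\varepsilon,\dot v_\varepsilon\rangle\,dt,\tag{3.8}$$

where the subtracted term has integral zero by Step 1.

*Step 3: the limit of $I_\varepsilon$.* Set $g=\nabla_xS(x_0,\cdot)$ and

$$R_\varepsilon(\zeta,w)=\varepsilon^{-1}\big(S(x_0+\varepsilon\zeta,w)-S(x_0,w)\big).$$

Take a subdivision $(t_k)$ of $[0,2\pi]$ with mesh $\ell$. Replacing $x_\varepsilon(t)$ by $x_0+\varepsilon\xi(t_k)$ on $[t_k,t_{k+1}]$ changes $I_\varepsilon$ by $O(\ell)+o(1)$, and turns it into

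$$\sum_k\big[R_\varepsilon(\xi(t_k),v_\varepsilon(t_{k+1}))-R_\varepsilon(\xi(t_k),v_\varepsilon(t_k))\big].$$

By regularity and (2.1), this sum tends to $\sum_k\langle\xi(t_k),g(v(t_{k+1}))-g(v(t_k))\rangle$. Sum by parts, using the periodicity of $\xi$ and $v$, and let $\ell\to0$. With (3.8) we obtain

$$0\le\lim_{\varepsilon\to0}I_\varepsilon=-\int_0^{2\pi}\langle g(v),\dot\xi\rangle\,dt=\int_0^{2\pi}\Gamma(x_0,c_\delta+\chi_\delta p)\,dt.\tag{3.9}$$

*Step 4: localization.* The first relation in (3.7) shows that $A_{x_0}c_\delta=O(\delta)$. Moreover $g(c_\delta)\to g(0)=0$, so $\Gamma(x_0,c_\delta)=o(\delta)$. Dividing (3.9) by $\delta$ and letting $\delta\to0$ gives $\int_{-1}^1\Gamma(x_0,\chi p)\ge0$. Letting $\chi\to1$ gives $\Gamma(x_0,p)\ge0$. $\square$

### 3.3 The Riemannian case

It remains to treat the case where every member of $\mathcal A$ has the form $A_xv=B(x)v$, with $B(x)$ symmetric positive definite. Let $x_0$ be a point of differentiability of $B$, and set

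$$T(a;b,b')=\big\langle DB(x_0)[B(x_0)a]\,b,\;b'\big\rangle .$$

This trilinear form is symmetric in $b,b'$, and $\Gamma(x_0,v)=\frac12T(v;v,v)$. Put

$$\omega_\varepsilon=\int\frac{1-\cos2\tau}{1-\cos\tau}\,d\mu_\varepsilon\ \longrightarrow\ \omega=\int2(1+\cos\tau)\,d\mu .$$

The number $\omega$ depends neither on the operator nor on $x_0$.

**Proposition 3.4** *For all $a,b\in\mathbb R^n$,*

$$(\omega-2)\,T(a;a,b)+T(b;a,a)=0.\tag{3.10}$$

**Proof.** Apply Lemma 3.1 to $u=a\cos t+b\cos2t$. Condition (3.6) holds for any $\eta$, and (3.7) forces $c=0$. Thus $\xi=-B(x_0)y$, where $y=a\sin t+\frac12b\sin2t$.

Let $z_\varepsilon=a\sin t+\frac{\omega_\varepsilon}2b\sin2t$, and let $z$ be its limit. By (3.1), (3.2) and an integration by parts,

$$0\ge2\int_{\mathbb T}\langle\dot z_\varepsilon,x_\varepsilon\rangle=2\varepsilon\int_{\mathbb T}\big\langle z_\varepsilon,(B(x_\varepsilon)-B(x_0))v_\varepsilon\big\rangle .$$

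The term with $B(x_0)$ contributes nothing, because $z_\varepsilon$ is odd and $v_\varepsilon$ is even. Dividing by $\varepsilon^2$ and passing to the limit gives $\int_{\mathbb T}T(y;u,z)\ge0$.

The only nonzero means in this expression are $\int_{\mathbb T}\sin t\cos t\sin2t=\frac14$ and $\int_{\mathbb T}\sin^2t\cos2t=-\frac14$. Hence

$$\tfrac\omega8T(a;a,b)-\tfrac14T(a;b,a)+\tfrac18T(b;a,a)\ge0 .$$

The left side is odd in $b$, so it vanishes. $\square$

**End of the proof of Theorem 2.1.** By Propositions 3.2 and 3.3, we may assume that we are in the Riemannian case.

If $\omega\ne1$, taking $b=a$ in (3.10) gives $T(a;a,a)=0$. So $\Gamma=0$ almost everywhere, and all members of $\mathcal A$ are of gap type.

If $\omega=1$, polarizing (3.10) in $a$ gives $2T(b;a,a')=T(a;a',b)+T(a';a,b)$. By permutation, each of these three values of $T$ is the mean of the other two. Hence $T$ is fully symmetric. With $G=B^{-1}$ we have

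$$\langle DG[Ba]\,Bb,Bb'\rangle=-T(a;b,b'),$$

so $\partial_kG_{ij}$ is symmetric in $i,j,k$ almost everywhere. Since $G$ is locally Lipschitz and $C$ is convex, two applications of Poincaré's lemma give $G=\nabla^2h$. All members of $\mathcal A$ are then of Hessian type. $\square$

## 4 Continuous models of proximal algorithms: Examples and Properties

The operators of [5] are built from a kernel $d(u,x)$, closed and strongly convex in $u$, through

$$A^d_xv=x-u,\qquad u=\arg\min_{u'}\{\langle u',v\rangle+d(u',x)\}.$$

In the examples below $d\ge0$ and $d(x,x)=0$. Such an operator is integrable, with

$$S(x,v)=\max_{u'}\{\langle v,x-u'\rangle-d(u',x)\},\tag{4.1}$$

since the right side vanishes at $v=0$ and has gradient $x-u$ in $v$. This is a regularized gap function in the sense of [9, 20].

The function $S(\cdot,v)-\langle v,\cdot-u\rangle+d(u,\cdot)$ is minimal at $x$. So, at a regular point $x$ where $d(u,\cdot)$ is differentiable,

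$$\Gamma(x,v)=\langle v-\nabla_2d(u,x),\,x-u\rangle.\tag{4.2}$$

### 4.1 Projection-like and Bregman operators

Let $h$ be strongly convex. We consider the two constructions of [5, Propositions 4.1 and 4.3]:

- $d(u,x)=D_h(u,x)+\delta_{\overline C}(u)$, with $\nabla h$ locally Lipschitz on $\mathbb R^n$;
- $d=D_h$, with $h$ closed and essentially smooth, $\operatorname{int}\operatorname{dom}h=C$, and $\nabla h$ locally Lipschitz on $C$.

**Proposition 4.1** *In both cases, $A^d$ is acyclic if and only if $h$ is quadratic on $C$. In particular the gradient projection operator is acyclic, and the second construction is never acyclic when $C\ne\mathbb R^n$.*

**Proof.** If $h$ is quadratic with Hessian $H$, then (4.2) gives $\Gamma=\langle v+H(u-x),x-u\rangle$. This is nonnegative by the optimality condition for $u$.

Conversely, every $u\in C$ is the proximal point for $v=\nabla h(x)-\nabla h(u)$. If $A^d$ is of Hessian type, this $v$ depends linearly on $x-u$, so $h$ is quadratic. If $A^d$ is of gap type, (4.2) gives

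$$\langle\nabla h(x+w)-\nabla h(x)-\nabla^2h(x)w,\,w\rangle\ge0$$

for almost every $x$ and all $w\in C-x$. For small $w$, this inequality passes to the mollifications $h_\eta$ of $h$. Taylor's formula then gives $D^3h_\eta(x)[w,w,w]\ge0$ for all $w$, hence $D^3h_\eta=0$. Letting $\eta\to0$ shows that $h$ is quadratic on $C$. $\square$

### 4.2 Riemannian and Lotka-Volterra operators

**Example 4.1** (a) *Riemannian metrics.* By Section 3.3, the operator $G(x)^{-1}$ is acyclic exactly when $G$ is a Hessian, or $\langle DG(x)[w]w,w\rangle=0$ for all $w$ and almost all $x$. For $n\ge2$, the metric $(1+|x|^2)I-xx^{\top}$ is a nonconstant example of the second kind.

(b) *Mixtures.* If an operator is of both types, then $T$ is symmetric and $T(v;v,v)\ge0$ for all $v$. So $T=0$, and the operator is a constant matrix. Consequently a nonconstant operator of Hessian type and a nonconstant operator of gap type never form an acyclic family. On $(0,\infty)$ this applies to the regularized Lotka-Volterra operator $xv/(\alpha x+\beta)$ together with the projection operator $\min(x,v)$.

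(c) *Nonlinear growth rates.* Let $A_xv=x\,g(v)$ on $(0,\infty)$, with $g$ locally Lipschitz and $vg(v)>0$ for $v\ne0$. Then $\Gamma=x\,g(v)\int_0^vg$ is negative for $v<0$. So $A$ is acyclic if and only if $g$ is linear.

### 4.3 Second order kernels

Let $C=(0,\infty)$ and $d_\varphi(u,x)=x^2\varphi(u/x)$, with $\varphi$ in the class $\Phi$ of [5, Section 4.3]. We only use the following properties of this class. The function $\varphi$ is closed and convex, with domain in $[0,\infty)$. It is $C^2$ on $(0,\infty)$, with $\varphi''\ge\alpha>0$, $\varphi(1)=\varphi'(1)=0$ and $\varphi'(0^+)=-\infty$. With $\lambda=\varphi''(1)$,

$$\lambda(1-1/s)\le\varphi'(s)\le\lambda(s-1)\qquad\forall s>0.\tag{4.3}$$

Set $\varrho(s)=\varphi(s)/(s-1)^2$, with $\varrho(1)=\lambda/2$.

**Proposition 4.2** *The operator $A^{d_\varphi}$ is acyclic if and only if $\varrho$ is nonincreasing.*

**Proof.** Define $s>0$ by $\varphi'(s)=-v/x$. Then $A^{d_\varphi}_xv=x(1-s)$. This is bounded above in $v$, so the operator is not of Hessian type. The function $S=xv+x^2\varphi^*(-v/x)$ is $C^1$, and (4.1), (4.2) give

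$$S=x^2\sigma(s),\qquad\sigma(s)=(s-1)\varphi'(s)-\varphi(s),$$

$$\Gamma=x^2\gamma(s),\qquad\gamma(s)=(s-1)\big[2\varphi(s)-(s-1)\varphi'(s)\big].$$

For $s\ne1$ we have $\gamma(s)=-(s-1)^4\varrho'(s)$. The result follows from Theorem 2.1. $\square$

**Example 4.2** For the logarithmic-quadratic kernel $\varphi(s)=\frac\alpha2(s-1)^2+\beta(s-1-\log s)$, with $\alpha,\beta>0$, one finds

$$\sigma(s)=\tfrac\alpha2(s-1)^2+\beta\big(\tfrac1s-1+\log s\big),\qquad\gamma(s)=\beta(s-1)\big(s-\tfrac1s-2\log s\big).$$

The last factor vanishes at $1$ and has derivative $(1-1/s)^2$. Hence $\gamma(s)>0$ for $s\ne1$. For $\alpha=\beta=1/2$ the system is (1.1), whose right side is the Fischer-Burmeister function.

## 5 Asymptotic analysis for a monotone map

We now drop strong monotonicity. If the operators are of gap type with $S$ of class $C^1$, Lemma 2.1 shows that the functional (2.3) satisfies

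$$\dot E=-\big\langle\dot x,\tfrac d{dt}F(x)\big\rangle-\sum_i\Gamma(x_i,F_i(x))\le-\sum_i\Gamma(x_i,F_i(x)).\tag{5.1}$$

Our test problem is the bilinear one on $C\times C$,

$$F(y,z)=(z-a,\,a-y),\qquad a\in C.\tag{5.2}$$

Say that a descent operator $A$ *solves monotone problems* if, for all systems built from copies of $A$ with $F$ monotone, $F(x(t))\to0$ along every trajectory staying in a compact subset of $\mathbf C$.

**Proposition 5.1** *(i) If $A$ solves monotone problems, it is of gap type and not of Hessian type.*

*(ii) If $A$ is of gap type, $S$ is $C^1$ and $\Gamma(x,v)>0$ for all $x$ and all $v\ne0$, then $A$ solves monotone problems.*

*(iii) Suppose that $A$ solves monotone problems, that $A$ is $C^3$, and that $D_vA(a,0)$ is invertible. Then each nonconstant trajectory for (5.2) converging to $(a,a)$ satisfies $|F(x(t))|\ge ct^{-1/2}$ for some $c>0$ and all large $t$.*

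**Proof.** (i) The operator $A$ is acyclic, so it suffices to exclude the Hessian type. In that case $D_h(a,y)+D_h(a,z)$ is conserved for (5.2). Nonconstant trajectories starting near $(a,a)$ then stay in a compact set and away from $(a,a)$.

(ii) By (5.1), the uniformly continuous function $t\mapsto\sum_i\Gamma(x_i,F_i(x))$ is integrable. So it tends to $0$, and therefore so does $F(x(t))$.

(iii) Near $(a,0)$, Taylor's formula shows that $\Gamma(x,v)$ is a cubic form in $v$ plus $O(|v|^4)$. Since $\Gamma\ge0$ by (i), the cubic form vanishes. Also, $S(x,v)$ is comparable to $|v|^2$ there. For (5.2), the inequality in (5.1) is an equality. Hence $\dot E\ge-KE^2$ for large $t$, and $E(t)\ge c'/t$ for some $c'>0$. $\square$

For second order kernels the analysis extends to the boundary and the condition becomes exact. Here $(VI)$ is the complementarity problem $x\ge0$, $F(x)\ge0$, $\langle x,F(x)\rangle=0$. Its solutions are the zeros of the componentwise minimum $\min(x,F(x))$.

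The problem is *strictly feasible* if $F(\bar x)>0$ componentwise for some $\bar x\ge0$. For monotone $F$, this is equivalent to the solution set being nonempty and bounded [7, Chapter 2]. The system reads

$$\dot x_i=x_i(s_i-1),\qquad\varphi'(s_i)=-F_i(x)/x_i,\qquad x_i(0)>0.\tag{5.3}$$

**Theorem 5.1** *Let $\varphi\in\Phi$. The following are equivalent.*

*(a) The function $\varrho$ is nonincreasing and is not constant on any neighborhood of $1$.*

*(b) For every strictly feasible complementarity problem with $F$ monotone and locally Lipschitz, in any dimension, every trajectory of (5.3) is global and bounded, and its distance to the solution set tends to $0$.*

*The logarithmic-quadratic kernel satisfies (a). For this kernel, under the assumptions of (b),*

$$\big|\min\big(x(t),F(x(t))\big)\big|^2\le\frac Kt\Big(E(0)+\sup_{t'\ge0}|x(t')|^2\Big),\tag{5.4}$$

*where $K$ depends only on $\alpha$ and $\beta$. The order $1/t$ cannot be improved.*

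**Proof.** (b)$\Rightarrow$(a). By Proposition 4.2, $\varrho$ is nonincreasing. Suppose that it is constant near $1$. Then $A_xv=v/\lambda$ when $|v|/x$ is small. The problem (5.2) with $a=1$ is strictly feasible and has the unique solution $(1,1)$, but nearby trajectories are circles. This contradicts (b).

(a)$\Rightarrow$(b). *Step 1: three estimates.* Set $r(s)=\lambda(s-1)-\varphi'(s)$. We claim that

$$0\le r(s)\le K\sigma(s).\tag{5.5}$$

The lower bound is contained in (4.3). For the upper bound, note that $\sigma(s)=D_\varphi(1,s)\ge\frac\alpha2(s-1)^2$. If $s\ge1/2$, then (4.3) gives $r(s)\le2\lambda(s-1)^2$. If $s\le1/2$, then $r(s)\le|\varphi'(s)|$, while $\sigma(s)\ge\alpha/8$ and, by convexity, $\sigma(s)\ge\frac12|\varphi'(s)|-\varphi(\frac12)$. This proves (5.5).

Next, with $\theta=\min(\frac12,\frac1{2\lambda})$,

$$\tfrac\theta2\min(x,v)^2\le S(x,v)\le\max_{u\ge0}\big\{v(x-u)-\tfrac\alpha2(u-x)^2\big\}.\tag{5.6}$$

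The upper bound follows from (4.1). For the lower bound, take $u'=x-\theta\min(x,v)\ge x/2$ in (4.1). Then use $v\min(x,v)\ge\min(x,v)^2$ and the bound $\varphi(s)\le\lambda(s-1)^2$ for $s\ge1/2$, which follows from (4.3).

*Step 2: boundedness.* By (5.1), $E$ is nonincreasing. We have $\lambda\dot x_i+F_i(x)=x_ir(s_i)$. Let $\bar x$ be a strictly feasible point. Monotonicity and (5.5) give

$$\frac d{dt}\frac\lambda2|x-\bar x|^2\le-\langle F(x),x-\bar x\rangle+\sum_ix_i^2r(s_i)\le-\langle F(\bar x),x-\bar x\rangle+KE(0).$$

The right side is negative when $x\ge0$ is large, so $x$ is bounded. Since $\dot x_i\ge-x_i$, the trajectory is global and interior. Moreover $\frac\alpha2|\dot x|^2\le E(0)$, and (5.1) yields

$$\int_0^\infty\sum_ix_i^2\gamma(s_i)\,dt\le E(0).\tag{5.7}$$

*Step 3: one cluster point is a solution.* Let $\mathcal Y$ be the set of locally uniform limits on $\mathbb R$ of translates $x(t_k+\cdot)$ with $t_k\to\infty$. It is nonempty, closed and invariant under translation.

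Let $y\in\mathcal Y$. On the open set $\{y_i>0\}$, the function $y$ satisfies the $i$-th equation of (5.3), and $\gamma(s_i)=0$ there by (5.7). Since $\dot y_i\ge-y_i$, this set is empty or is an interval unbounded to the right.

By (a), no interval on which $\gamma$ vanishes contains points on both sides of $1$. So the continuous function $s_i-1$ does not change sign on $\{y_i>0\}$, and $y_i$ is monotone there. Hence $y(t)$ has a limit $x^*$ as $t\to+\infty$, and the constant function $x^*$ belongs to $\mathcal Y$.

If $x_i^*>0$, the $i$-th equation gives $F_i(x^*)=0$. For every $i$, integrating $\lambda\dot x_i+F_i(x)\ge0$ over unit intervals and passing to the limit gives $F_i(x^*)\ge0$. Thus the cluster point $x^*$ is a solution.

*Step 4: conclusion.* The right side of (5.6) is continuous on $\mathbb R_+\times\mathbb R$ and vanishes at each pair $(x_i^*,F_i(x^*))$. So $\liminf E=0$, and $E(t)\to0$ since $E$ is nonincreasing. By (5.6), $\min(x,F(x))\to0$. All cluster points are therefore solutions, which proves (b).

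*The rate.* For the kernel of Example 4.2, $\gamma>0$ away from $1$, so (a) holds. Near $1$ we have $\gamma(s)\sim\frac\beta3(s-1)^4$ and $\sigma(s)\sim\frac\lambda2(s-1)^2$. The ratio $\gamma/\sigma$ has positive limits at $0$ and at $\infty$. Hence $\gamma\ge c\,\sigma^2/(1+\sigma)$ for some $c=c(\alpha,\beta)>0$.

Set $S_i=x_i^2\sigma(s_i)$. By (5.1) and the Cauchy-Schwarz inequality,

$$\dot E\le-c\sum_i\frac{S_i^2}{x_i^2+S_i}\le-\frac{c\,E^2}{|x|^2+E}.$$

Integrating this inequality and using (5.6) gives (5.4). Sharpness follows from Proposition 5.1(iii), since $\min(x,F(x))=F(x)$ near the solution of (5.2). $\square$
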